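# A Complexity Trichotomy for Stable Allocations on Packing Polytopes with Lower Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Yokoi's stable allocation model, two sides trade divisible contracts, and the upper and lower quotas of each agent form a generalized polymatroid. We determine which other systems of linear upper quotas keep the model tractable when preferences are lexicographic. Let $\Gamma$ be any set of rational packing polytopes, given by inequalities. Each agent has either a feasible region from $\Gamma$ or an upper and a lower quota on its total amount.

There are three cases. If $\Gamma$ consists of polymatroids, the problem is known to be solvable in polynomial time. If $\Gamma$ consists of *substitutable* polytopes but contains a non-polymatroid, the problem is solvable in strongly polynomial time with lower quotas on one side, and is NP-complete with lower quotas on both sides. In every other case, it is PPAD-complete without lower quotas and NP-complete with lower quotas on one side. We characterize substitutable polytopes by a laminarity condition on adjacent facets, which can be tested in polynomial time.

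## 1 Introduction

The theory of stable matchings, founded by Gale and Shapley [13], has been carried from single quotas to increasingly rich systems of constraints. Huang [18] and Fleiner and Kamiyama [10] handled upper and lower quotas on a laminar family of classes. Yokoi [22] traced their results to generalized matroids. Extending the stable allocation model of Baïou and Balinski [2], she also studied divisible contracts, with a generalized polymatroid (g-polymatroid) as the feasible region of each agent. Three facts are known for this polyhedral model.

(a) Without lower quotas, stable allocations exist and form a lattice [1, 22].

(b) If each region is replaced by its downward closure, then either all or none of the resulting stable allocations satisfy the original lower quotas [22].

(c) A stable allocation on polymatroids can be found in strongly polynomial time (Iwata and Yokoi [19]). By (b), this also settles the problem with lower quotas.

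Many natural constraints lie outside this model. An institute may pay different wages from one budget, have several scarce resources, or classify applicants by overlapping attributes.

Some of these cases have been studied. Dean and Swar [4] gave an efficient algorithm for a single weighted quota per agent, and showed that finding a stable allocation of minimum cost is then NP-hard. Finding a fractional stable matching in a hypergraph is PPAD-complete [20]. For indivisible contracts, Huang [18] proved NP-hardness for non-laminar classifications, and Csáji [3] recently proved PPAD-completeness in several integral models.

In this paper, we classify all systems of linear upper quotas for divisible contracts. Agents compare vectors lexicographically, which on g-polymatroids gives the stability notion of [22]. Call an agent *ordinary* if its only constraints are an upper and a lower quota on its total amount. Let $\Gamma$ be a set of packing polytopes $\{x\ge 0\mid Ax\le b\}$, where $A$ and $b$ are nonnegative and rational. We allow each agent to be ordinary or to have a region from $\Gamma$, given by its inequalities. Our main result (Theorem 6.1) is the following table.

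| Members of $\Gamma$ | No lower quotas | Lower quotas on one side | Lower quotas on both sides |
|---|---|---|---|
| all polymatroids | polynomial | polynomial | polynomial |
| all substitutable, not all polymatroids | polynomial | polynomial | NP-complete |
| not all substitutable | PPAD-complete | NP-complete | NP-complete |

The first column concerns finding a stable allocation, and the other two concern its existence. The first row is due to [19, 22]. The last column is a converse to those works: unless P = NP, no packing polytope other than a polymatroid can be added to Yokoi's model without losing tractability. The proof has three parts.

**Substitutable Polytopes** We call a packing polytope substitutable if its greedy choice function is persistent, in the sense of Alkan and Gale [1], for every preference order. We show that this is a local form of laminarity. For any two adjacent facets, the supports of their normals must be disjoint, equal, or strictly nested, and in the last case the normals must be proportional on the smaller support. The class contains rescaled polymatroids, the polybasic packing polytopes of [12], and polytopes defined by any number of budgets with positive coefficients.

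**Algorithm** We find the optimal stable allocation for either side in strongly polynomial time, when all agents have substitutable polytopes given by inequalities. With separation oracles alone, we find some stable allocation in polynomial time.

For polymatroids, the deferred acceptance map is nonexpansive in the $\ell_1$-norm, and approximate fixed points of such maps can now be computed in polynomial time [8]. Outside polymatroids, the map can expand distances. We use a different property: each offer displaces at most one other contract at a time, and this contract changes monotonically. Following chains and cycles of displacements is the approach of [4, 19]. Advancing to the least fixed point of a simpler minorant is an idea from strategy iteration [15].

**Hardness** Every non-polymatroid packing polytope yields a gadget that amplifies a signal. Every non-substitutable one also yields a gadget that inverts a signal. These suffice to simulate circuits. The view of a market as a network of gates, whose complexity is governed by fan-out, goes back to Mayr and Subramanian [21]. The same gadgets show that (b) is confined to polymatroids, and the existence of side-optimal stable allocations to substitutable polytopes. Structural converses of this type appear in Hatfield and Milgrom [17].

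Section 2 introduces packing polytopes and their choice functions, and Section 3 studies substitutable polytopes. Section 4 presents the model and the algorithm. Section 5 contains the reductions, and Section 6 completes the classification.

## 2 Packing Polytopes and Their Choice Functions

Let $S$ be a finite set. For $x\in\mathbf R^S$ and $U\subseteq S$, we write $x(U)=\sum_{e\in U}x(e)$ and $|x|=x(S)$. The vector $x|_U$ is obtained from $x$ by setting the components outside $U$ to zero. We denote characteristic vectors by $\chi_U$ and $\chi_e$, and the all-one vector by $\mathbf 1$.

### 2.1 Packing Polytopes

A *packing polytope* is a bounded set $P=\{x\in\mathbf R_+^S\mid Ax\le b\}$ with nonnegative rational $A$ and $b$. Throughout, $M$ denotes a rational number larger than every component of every point in the polytopes under consideration.

For $x\in P$ and $e\in S$, the *ceiling* of $e$ at $x$ is

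$$c(x,e)=\min_{h:\,A_{he}>0}\ \frac{b_h-\sum_{f\ne e}A_{hf}\,x(f)}{A_{he}}. \tag{1}$$

This is the largest feasible value of the $e$-th component when the others are fixed. It is continuous and nonincreasing in $x$, and does not depend on $x(e)$.

A *polymatroid* is a polytope $\{x\in\mathbf R_+^S\mid x(U)\le \rho(U)\ (\forall U\subseteq S)\}$, where $\rho$ is monotone and submodular with $\rho(\emptyset)=0$. For g-polymatroids, we refer to [22, Section 5.2].

### 2.2 Choice Functions Induced from Ordered Packing Polytopes

Let $\succ$ be a total order on $S$. We abbreviate $x|_{\{f\mid f\succ e\}}$ to $x|_{\succ e}$, and define $x|_{\succeq e}$ similarly. For a vector $a\in\mathbf R^S_+$ of *offers*, let $C(a)$ be the lexicographically greatest point of $P\cap[0,a]$. Since $P$ is closed downward, $C(a)$ is given by the greedy rule

$$C(a)(e)=\min\{\,a(e),\ c(C(a)|_{\succ e},e)\,\}. \tag{2}$$

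The vector of rejected amounts is $R(a)=a-C(a)$. Fixing which terms attain the minima in (1) and (2) gives a triangular linear system. Hence we have the following.

**Observation 2.1.** The map $C$ is continuous and piecewise affine. Its pieces have rational coefficients whose size is polynomial in $|S|$ and the maximum size of an inequality of $P$. ■

Following [1], $C$ is *persistent* if $a\le a'$ implies $C(a')\wedge a\le C(a)$, where $\wedge$ is the componentwise minimum. It is *size-monotone* if $a\le a'$ implies $|C(a)|\le |C(a')|$.

**Definition 2.2.** A packing polytope is *substitutable* if its choice function is persistent for every total order. ■

The choice functions of a polymatroid have both properties [22, Lemmas 6.7 and 6.8]. The second property characterizes polymatroids.

**Lemma 2.3.** If $C$ is size-monotone for every total order, then $P$ is a polymatroid.

*Proof.* Let $\rho(U)=\max\{y(U)\mid y\in P\}$. Fix an order and put $x=C(M\mathbf 1)$. For an initial segment $U$ and any $y\in P$, we have $x(U)=|C(M\chi_U)|\ge|C(y|_U)|=y(U)$. Thus $x(U)=\rho(U)$.

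Given $U,W\subseteq S$, choose an order in which $U\cap W$ and $U\cup W$ are initial segments. Then

$$\rho(U)+\rho(W)\ge x(U)+x(W)=\rho(U\cap W)+\rho(U\cup W).$$

So $\rho$ defines a polymatroid containing $P$. By Edmonds' greedy theorem [6], each vertex of this polymatroid equals $x|_U$ for some order and some initial segment $U$, and hence lies in $P$. □

## 3 Substitutable Polytopes

This section gives a geometric description of substitutable polytopes, and then the property on which the algorithm rests.

### 3.1 Characterization through Adjacent Facets

A component that vanishes on all of $P$ can be deleted without affecting substitutability. We therefore assume in this subsection that $P$ is full-dimensional.

An *upper facet* is a facet not defined by a nonnegativity constraint. We denote it by its outer normal $n\ge0$. Two facets are *adjacent* if their intersection has dimension $|S|-2$.

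**Theorem 3.1.** A full-dimensional packing polytope is substitutable if and only if every ordered pair $(n,n')$ of adjacent upper facets satisfies the following condition.

(L) If $\operatorname{supp}n'\not\subseteq\operatorname{supp}n$, then $n'|_{\operatorname{supp}n}=\lambda n$ for some $\lambda\ge0$.

*Proof.* Suppose that $(n,n')$ violates (L). Take $g\in\operatorname{supp}n'\setminus\operatorname{supp}n$ and $e,f\in\operatorname{supp}n$ with $n'(e)/n(e)<n'(f)/n(f)$. Let $y$ be a relative interior point of the intersection of the two facets. It lies on no other facet. Put $d=\chi_e/n(e)-\chi_f/n(f)$. For small $t>0$, the point $y+td$ is in $P$ and lies on the facet $n$ only.

Take an order ending with $e\succ f\succ g$. Let $a_t$ equal $y+td$ on $S\setminus\{f,g\}$ and $M$ on $\{f,g\}$. The greedy rule accepts $a_t$ on $S\setminus\{f,g\}$. Since $n(g)=0$, it then gives $f$ the amount $(y+td)(f)$. Hence $C(a_t)(g)=c(y+td,g)$. This equals $y(g)$ for $t=0$ and exceeds $y(g)$ for small $t>0$. As $a_0\le a_t$, persistence fails.

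Conversely, assume (L). For distinct $e,f,g$, let $X$ be the set of points of $P$ that vanish on $\{e,f,g\}$. For $x\in X$, consider the planar section

$$P_x=\{\,p\in\mathbf R_+^{\{e,f\}}\mid x+p\in P\,\}.$$

Fix offers on $e$ and $f$. Let $p$ and $q$ be the greedy choices in $P_x$ for the orders $e\succ f$ and $f\succ e$, respectively. We claim that

$$c(x+p,g)=c(x+q,g). \tag{3}$$

Both sides are continuous in $x$, and $X$ has dimension $|S|-3$. We may therefore assume that $x$ is generic, in the following sense: if the coordinate projection of a face of $P$ to $X$ contains $x$, then this projection has dimension $|S|-3$.

We may also assume $p\ne q$. Then $p(e)>q(e)$ and $p(f)<q(f)$, so $p(f)$ equals its ceiling. The ceiling of $f$ is a concave function of the $e$-th component, and is smaller at $p(e)$ than at $q(e)$. It therefore decreases strictly beyond $p(e)$, and $p$ is a maximal point of $P_x$. The same holds for $q$. The maximal points of $P_x$ form a path of edges of negative slope. It suffices to show that $c(x+\cdot\,,g)$ is constant on each such edge.

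The edge lies on an upper facet $n$ with $n(e),n(f)>0$. If $n(g)>0$, then the ceiling of $g$ is zero along the edge. Suppose that $n(g)=0$ and that the ceiling is not constant. On some subsegment, it is nonconstant and determined by a single upper facet $n'$. Then $n'(g)>0$, and $(n'(e),n'(f))$ is not a multiple of $(n(e),n(f))$.

Raise the $g$-th component to its ceiling along this subsegment. We obtain a segment that lies on both facets and projects to $x$. By genericity, the intersection of the two facets has dimension at least $(|S|-3)+1$. They are thus adjacent and violate (L). This contradiction proves (3).

Next, we show that swapping two consecutive elements $e,f$ of an order does not change the ceiling met by any later element in the greedy rule. Let $x$ be the choice on the earlier elements, and let $p,q$ be the two choices on $\{e,f\}$. Suppose inductively that both runs have chosen the same vector $y$ on the later elements preceding $g$. Then $p,q\in P_{x+y}\subseteq P_x$, so $p$ and $q$ are also the greedy choices in $P_{x+y}$. By (3) applied to $x+y$, the element $g$ has the same ceiling in both runs, and hence receives the same amount.

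Consequently, $c(C(a)|_{\succ g},g)$ does not depend on how the elements preceding $g$ are ordered. Placing any one of them, say $e$, immediately before $g$ shows that this ceiling is nonincreasing in $a(e)$. Persistence now follows from (2). □

Facets and their adjacency can be determined by linear programming. Hence (L) can be tested in polynomial time.

**Example 3.2.** An institute has several resources, each contract consumes a positive amount of every resource, and contracts may have individual capacities. Every upper facet then has full support or singleton support, so (L) holds. ■

**Example 3.3.** A polytope is *polybasic* if each edge direction has at most two nonzero components [12]. Rescaled polymatroids are polybasic, and so are boundary polyhedra of flows with gains [12].

Every polybasic packing polytope satisfies (L). To see this, partition $\operatorname{supp}n\cup\operatorname{supp}n'$ according to the ratio $n'(e):n(e)$. The space $\{d\mid n\cdot d=n'\cdot d=0\}$ is spanned by edge directions, so it splits as a direct sum along this partition. Each class contributes one to its codimension, so there are exactly two classes. If one of them is $\operatorname{supp}n'\setminus\operatorname{supp}n$, then the other is $\operatorname{supp}n$. ■

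### 3.2 Spans and Successors

Let $P$ be substitutable, and not necessarily full-dimensional. For $a\in\mathbf R_+^S$, define

$$\kappa(a,e)=\min\{\,c(x,e)\mid x\in P,\ x\le a\,\},\qquad \operatorname{span}(a)=\{\,e\mid a(e)\ge\kappa(a,e)\,\}.$$

These definitions involve no order. The value $\kappa(a,e)$ is nonincreasing in $a$ and independent of $a(e)$. Hence $\operatorname{span}(a)$ grows with $a$.

**Lemma 3.4.** For every order, $c(C(a)|_{\succ e},e)=\kappa(a|_{\succ e},e)$. In particular,

$$R(a)(e)=\max\{0,\ a(e)-\kappa(a|_{\succ e},e)\}, \tag{4}$$

and $R$ is monotone nondecreasing.

*Proof.* Let $x\in P$ satisfy $x\le a|_{\succ e}$. Persistence for $x+M\chi_e\le a|_{\succ e}+M\chi_e$ gives $c(C(a)|_{\succ e},e)\le c(x,e)$. Equality holds for $x=C(a)|_{\succ e}$. □

Thus $\kappa(a,e)$ can be computed by one greedy run in which $e$ comes last.

**Lemma 3.5.** Let $e\neq g$, and let $a'=a+t\chi_e$ with $t\ge0$.

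1. If $e\in\operatorname{span}(a)$ and $a(g)=0$, then $\kappa(a',g)=\kappa(a,g)$.
2. If $e\notin\operatorname{span}(a')$, then $\min\{a(g),\kappa(a',g)\}=\min\{a(g),\kappa(a,g)\}$.

*Proof.* For the first claim, take an order ending with $e\succ g$. The element $e$ receives $\kappa(a,e)$ under both $a$ and $a'$. The two runs therefore agree before $g$, and Lemma 3.4 applies.

For the second claim, take an order ending with $g\succ e$, and let $x=C(a')$. Then $x(e)=a'(e)$ and

$$x(g)=\min\{a(g),\kappa(a|_{\succ g},g)\}\ge\min\{a(g),\kappa(a,g)\}.$$

After swapping $g$ and $e$, the greedy choice from $a'$ on $S\setminus\{g\}$ is still $x|_{S\setminus\{g\}}$. Hence $\kappa(a',g)=c(x,g)\ge x(g)$. This gives the inequality $\ge$ in the claim. The reverse inequality follows from the monotonicity of $\kappa$. □

Now fix an order. The *successor* $\sigma_a(e)$ is the most preferred element $f$ such that

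$$e\succeq f\quad\text{and}\quad e\in\operatorname{span}(a|_{\succeq f}).$$

If there is no such element, put $\sigma_a(e)=\bot$, and rank $\bot$ below all elements. The successor is the contract that is displaced when the offer on $e$ increases.

**Observation 3.6.** If $a\le a'$, then $\sigma_{a'}(e)\succeq\sigma_a(e)$ for every $e$. ■

**Lemma 3.7.** Suppose that $a\le a'$ and $\sigma_a=\sigma_{a'}=\sigma$. If $a$ and $a'$ agree on $\sigma^{-1}(f)$, then $R(a)(f)=R(a')(f)$.

*Proof.* By Observation 3.6, all vectors between $a$ and $a'$ have the same successors. We may thus assume that $a$ and $a'$ differ in a single component $e$, with $\sigma(e)\ne f$.

The claim is clear if $f\succ e$. If $f=e$, then $e\notin\operatorname{span}(a'|_{\succeq e})$, and both rejected amounts are zero.

Let $e\succ f$. If $\sigma(e)\succ f$, then $e\in\operatorname{span}(a|_{\succ f})$, and we apply Lemma 3.5(1) to $a|_{\succ f}$ with $g=f$. Otherwise $e\notin\operatorname{span}(a'|_{\succeq f})$, and we apply Lemma 3.5(2) to $a|_{\succeq f}$ with $g=f$. □

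**Lemma 3.8.** Let $P$ be given by $m$ inequalities. As a function of the single variable $a(e)$, the value $R(a)(f)$ has at most $m+2$ affine pieces. They can be computed with polynomially many arithmetic operations in $m$ and $|S|$.

*Proof.* For $f\succeq e$, use (4). For $e\succ f$, let $x$ be the greedy choice from the offers on $\{g\mid g\succ f,\ g\ne e\}$. By Lemma 3.4, we may move $e$ to the position immediately before $f$. This gives

$$R(a)(f)=\max\bigl\{0,\ a(f)-c\bigl(x+\min\{a(e),c(x,e)\}\chi_e,\ f\bigr)\bigr\}, \tag{5}$$

and the claim follows from (1). □

**Corollary 3.9.** A full-dimensional packing polytope is a polymatroid if and only if it satisfies (L) and every upper facet has a $0/1$ normal.

*Proof.* Necessity follows from the definition of polymatroids and Theorem 3.1. For sufficiency, describe $P$ by its facets and increase one offer. The successors change finitely often. Between changes, at most one component of $R$ moves, by Lemma 3.7. Its rate is $0$ or $1$, by (4) and (5). Hence $|C|$ does not decrease, and Lemma 2.3 applies. □

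In particular, a system of unweighted upper quotas on classes defines either a polymatroid or a non-substitutable polytope.

## 4 Stable Allocations on Polytopes

In this section, we formulate the model and solve it for substitutable polytopes.

### 4.1 Model Formulation

Let $I$ be a set of applicants, $J$ a set of institutes, and $E\subseteq I\times J$ a set of contracts. Denote by $E_k$ the contracts of agent $k$. An *instance* gives each agent $k$ a nonempty rational polytope $Q_k\subseteq\mathbf R_+^{E_k}$ and a total order $\succ_k$ on $E_k$. For $x\in\mathbf R^E_+$, we write $x_k$ for its restriction to $E_k$.

**Definition 4.1.** A vector $x\in\mathbf R_+^E$ is a *stable allocation* if it has the following properties.

1. $x_k\in Q_k$ for every agent $k$.
2. Every $e\in E$ has an end $k$ such that $x_k$ is the lexicographically greatest point of $\{y\in Q_k\mid y(f)\le x(f)\ (\forall f\ne e)\}$. ■

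For bounded g-polymatroids, this is Definition 7.1 of [22], because the optimal points used there are lexicographically greatest.

The *lower extension* of $Q$ is the packing polytope $\mathrm L(Q)=\{x\ge0\mid\exists y\in Q: x\le y\}$. We call $Q$ *admissible* if $\mathrm L(Q)$ is substitutable and, for every order, the choice function $C$ of $\mathrm L(Q)$ satisfies

$$y\in Q,\ y\le a\ \Longrightarrow\ C(a)\in Q. \tag{6}$$

Substitutable packing polytopes are admissible. So are bounded g-polymatroids in the nonnegative orthant [22, Lemma 6.3], and their rescalings along the axes. This includes the region $\{x\ge0\mid l\le|x|\le u\}$ of an ordinary agent, and a budget with a minimum expenditure.

Let $c_k$, $C_k$ and $R_k$ refer to $\mathrm L(Q_k)$ and $\succ_k$. The *extended instance* is obtained by replacing each $Q_k$ with $\mathrm L(Q_k)$.

**Lemma 4.2.** Suppose that every region is admissible or is a packing polytope. Then $x$ is stable if and only if $x_k\in Q_k$ for all $k$ and

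$$x(e)=\min_{k\in\{i,j\}}c_k(x_k|_{\succ_k e},e)\qquad(\forall e=(i,j)\in E). \tag{7}$$

In particular, $x$ is stable if and only if it is stable in the extended instance and $x_k\in Q_k$ for all $k$.

*Proof.* Both kinds of regions satisfy (6). Let $x_k\in Q_k$, and obtain $a$ from $x_k$ by raising the $e$-th component to $M$. By (6), the greatest point in Condition 2 is $C_k(a)$. By (2), it equals $x_k$ exactly when $x(e)=c_k(x_k|_{\succ_ke},e)$. Moreover, feasibility implies that $x(e)$ is at most both ceilings. □

### 4.2 Characterization through Fixed Points

In the rest of Section 4, all regions are admissible. We use a standard fixed-point formulation (cf. [1, 9]). Let $R_I$ and $R_J$ be the direct sums of the maps $R_k$ over the two sides, and define $C_I$ and $C_J$ likewise. On pairs $z=(a,r)\in[0,M]^E\times[0,M]^E$, define

$$\Phi(a,r)=\bigl(\,M\mathbf 1-R_I(M\mathbf 1-r),\ \ R_J(a)\,\bigr).$$

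Here $a$ is offered to the institutes and $M\mathbf 1-r$ to the applicants. By Lemma 3.4, $\Phi$ is a monotone map of the box to itself. By Tarski's theorem, it has a least fixed point $z^*=(a^*,r^*)$.

**Lemma 4.3.** The stable allocations of the extended instance are exactly the vectors $C_I(M\mathbf 1-r)$, where $(a,r)$ is a fixed point of $\Phi$.

*Proof.* The fixed point equations say that $C_I(M\mathbf 1-r)=a-r=C_J(a)$. Call this vector $x$. The two offers on a contract $e$ sum to $M+x(e)$, so one of them exceeds $x(e)$. At that end, $x(e)$ equals its ceiling by (2). Thus (7) holds.

Conversely, let $x$ be stable. For each $e$, offer $M$ to an end attaining the minimum in (7), and offer $x(e)$ to the other end. This defines $(a,r)$ with $a-r=x$. By (2), every agent $k$ chooses $x_k$, so $(a,r)$ is a fixed point. □

Let $V$ be the set of the $2|E|$ coordinates of $z$. The successors of all agents combine into a map $\sigma_z:V\to V\cup\{\bot\}$. It sends the coordinate $a(e)$ to $r(f)$, where $f$ is the successor of $e$ at its institute. It sends $r(e)$ to $a(f)$, where $f$ is the successor of $e$ at its applicant. If the successor is $\bot$, so is the image.

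Observation 3.6 and Lemma 3.7 give the following two properties.

(P1) Along any nondecreasing sequence of points $z$, the map $\sigma_z$ changes at most $\sum_k|E_k|^2$ times, and never returns to an earlier value.

(P2) If $z\le z'$, $\sigma_z=\sigma_{z'}$, and $z,z'$ agree on $\sigma_z^{-1}(v)$, then $\Phi(z)(v)=\Phi(z')(v)$.

### 4.3 Algorithm for Finding a Stable Allocation

Let $z\le\Phi(z)$. For $y\in[z,M\mathbf 1]$ and $v\in V$, let $y^v$ equal $y$ on $\sigma_z^{-1}(v)$ and $z$ elsewhere. Define

$$\Psi_z(y)(v)=\Phi(y^v)(v).$$

Then $\Psi_z$ is monotone, and $z\le\Phi(z)\le\Psi_z(y)\le\Phi(y)$.

**Algorithm: SUCCESSOR**

**Step 1.** Set $z:=0$.

**Step 2.** Compute the least fixed point $y$ of $\Psi_z$ in $[z,M\mathbf 1]$.

**Step 3.** If $\Phi(y)=y$, return $y$. Otherwise, set $z:=y$ and go to Step 2.

**Proposition 4.4.** The algorithm returns $z^*$ after at most $1+\sum_k|E_k|^2$ iterations.

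*Proof.* The conditions $z\le\Phi(z)$ and $z\le z^*$ hold initially. They are preserved, because $y=\Psi_z(y)\le\Phi(y)$, and because $\Psi_z(z^*)\le\Phi(z^*)=z^*$ implies $y\le z^*$. Hence a returned fixed point equals $z^*$.

Suppose that $\sigma_y=\sigma_z$. Since $z\le y^v\le y$, property (P1) gives $\sigma_{y^v}=\sigma_y$. Then (P2) gives $\Phi(y)(v)=\Phi(y^v)(v)=y(v)$ for every $v$, and the algorithm stops. Thus every other iteration changes $\sigma_z$, and (P1) bounds their number. □

**Proposition 4.5.** If each $\mathrm L(Q_k)$ is given by inequalities, the algorithm runs in strongly polynomial time.

*Proof.* Consider the digraph on $V$ with arcs $v\to\sigma_z(v)$ for $\sigma_z(v)\ne\bot$. The value $\Psi_z(y)(v)$ depends only on the values of $y$ at the in-neighbors of $v$. Since all out-degrees are at most one, the cycles are disjoint and no arc leaves a cycle. The coordinates of $y$ outside the cycles are therefore obtained by evaluation in topological order.

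With these coordinates fixed, a cycle $v_1,\dots,v_q,v_{q+1}=v_1$ gives equations $y(v_{l+1})=\varphi_l(y(v_l))$. Each $\varphi_l$ is continuous and nondecreasing. By Lemma 3.8, it has at most $m+2$ pieces, where $m$ is the largest number of inequalities of an agent.

The number of breakpoints of a composition of nondecreasing piecewise affine functions is at most the sum of their numbers of breakpoints. So $\psi=\varphi_q\circ\dots\circ\varphi_1$ has $O(qm)$ pieces. We construct it explicitly and scan its pieces for the least fixed point $t\ge z(v_1)$. This determines $y$ on the cycle. The total number of arithmetic operations is polynomial in $|E|$ and $m$.

It remains to bound the sizes of the numbers. Let $N$ be the input size. If $t>z(v_1)$, then $\psi(s)>s$ for $z(v_1)\le s<t$. The piece $s\mapsto\alpha s+\beta$ immediately to the left of $t$ therefore has $\alpha<1$, and

$$t=\beta/(1-\alpha). \tag{8}$$

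This piece is built from at most $|V|$ affine pieces of components of $\Phi$. By Observation 2.1, $\alpha$ has size $\mathrm{poly}(N)$, and $\beta$ is an affine expression in $z$ with coefficients of size $\mathrm{poly}(N)$. Hence every coordinate of $y$ is such an expression.

One iteration thus multiplies the common denominator of $z$ by at most $2^{\mathrm{poly}(N)}$. Since $z\in[0,M]^V$ and there are polynomially many iterations, $z$ retains polynomial size. All other numbers in an iteration have size polynomial in $N$ and the size of $z$. □

**Theorem 4.6.** Suppose that all regions are admissible, and that $Q_k$ and $\mathrm L(Q_k)$ are given by inequalities. Suppose also that either all regions on one side are packing polytopes, or all regions are g-polymatroids. Then one can find a stable allocation, or decide that none exists, in strongly polynomial time.

*Proof.* In the first case, we may assume by symmetry that the institutes have packing polytopes. In both cases, compute $x^*=C_I(M\mathbf 1-r^*)$. If $x^*_k\in Q_k$ for all $k$, then $x^*$ is stable by Lemmas 4.2 and 4.3.

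Conversely, let $x$ be a stable allocation. By the same lemmas, it arises from a fixed point $(a,r)$, so $x\le M\mathbf 1-r\le M\mathbf 1-r^*$. By (6), we have $x^*_i\in Q_i$ for every applicant $i$. This settles the first case. In the second case, either all or none of the stable allocations of the extended instance lie in the original regions [22, Theorem 7.8]. Since $x$ does, so does $x^*$. □

The inequality $x\le M\mathbf 1-r^*$ also shows that every applicant weakly prefers $x^*$ to every stable allocation.

Without lower quotas, the inequalities need not be listed.

**Theorem 4.7.** Suppose that every region is a substitutable packing polytope, given by a separation oracle and a unary bound on the size of each defining inequality. Then a stable allocation can be found in oracle-polynomial time.

*Proof.* Ceilings can be computed in oracle-polynomial time [16], and hence so can $\Phi$ and $\sigma_z$. The bound on the number of iterations remains valid if Step 2 computes an arbitrary fixed point of $\Psi_z$.

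On a cycle, take $t=z(v_1)$ if this is a fixed point of $\psi$. Otherwise, use bisection to maintain an interval $[s,s']$ with $\psi(s)>s$ and $\psi(s')\le s'$. The least fixed point in this interval has the form (8). Its denominator is therefore at most a known number $D$ of polynomial size. Once $s'-s<1/(2D^2)$, it is the only such rational in the interval, and continued fractions recover it. The size estimate of Proposition 4.5 applies unchanged. □

## 5 Hardness beyond Polymatroids

This section shows that any single polytope outside the tractable classes suffices for hardness. In all constructions, every applicant is ordinary and has at most two contracts. Every institute is ordinary or has a copy of one fixed packing polytope $P$.

### 5.1 Networks of Gates

A *gate* is an ordered packing polytope whose elements are divided into *inputs* and *sources*. Each source $f$ has a fixed offer $u_f\ge0$. Given offers on the inputs, and hence a full offer vector $a$, the gate has *output* $R(a)(f)$ at each source $f$.

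A *network* is a set of gates in which every input is wired to an output of a different gate, and no output is used twice. A *state* assigns values to all outputs so that every gate produces its assigned outputs from the values wired to its inputs.

A network defines an instance. Each gate is an institute. Each source $f$ has its own applicant with upper quota $u_f$. Her first choice is $f$. Her second choice, if any, is the input to which the output at $f$ is wired.

**Lemma 5.1.** The stable allocations of this instance correspond bijectively to the states. The output at $f$ is $u_f-x(f)$, and $x_j=C_j(a_j)$ for every institute $j$ with offer vector $a_j$.

*Proof.* In (7), the applicant's ceiling is $u_f$ on her first contract and $u_f-x(f)$ on her second. Take these numbers as the offers to the institutes. Then (7) becomes the greedy rule (2) at each institute. □

We use one type of ordinary gate. A *slicer* with threshold $\theta$ and widths $u_1,\dots,u_p$ has upper quota $\theta+u_1+\dots+u_p\ge0$. It ranks its inputs first, followed by sources $f_p\succ\dots\succ f_1$ with offers $u_p,\dots,u_1$. If its inputs sum to $s$, its $l$-th output is

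$$\min\bigl\{u_l,\ \max\{0,\ s-\theta-u_1-\dots-u_{l-1}\}\bigr\}. \tag{9}$$

Thus slicers can add signals, shift and truncate them, and cut them into consecutive pieces.

### 5.2 Amplifiers and Inverters

**Lemma 5.2.** Consider an order, rational data $a\ge0$ and $\delta>0$, and an element $e$ such that

$$C(a+t\chi_e)=C(a)+td\qquad(0\le t\le\delta). \tag{10}$$

1. If $P$ is not a polymatroid, these can be chosen with $d(S\setminus\{e\})<-1$.
2. If $P$ is not substitutable, these can be chosen with $d(f)>0$ for some $f\ne e$.

*Proof.* In the first case, Lemma 2.3 gives an order and $a\le a'$ with $|C(a')|<|C(a)|$. By continuity, we may take both vectors rational. Move from $a$ to $a'$ one component at a time. By Observation 2.1, some rational segment satisfies (10) with $d(S)<0$. By (2), $d(e)$ is $0$ or $1$, and $d(e)=0$ would imply $d=0$. So $d(e)=1$, and the claim follows.

In the second case, there are an order, vectors $a\le a'$, and an element $f$ with $\min\{C(a')(f),a(f)\}>C(a)(f)$. By (2), we still have $C(a')(f)>C(a)(f)$ after lowering $a'(f)$ to $a(f)$. The same walk then yields a segment with $e\ne f$ and $d(f)>0$. □

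We may shrink $\delta$ so that $1/\delta$ is an integer. The gadgets below are acyclic assemblies of gates with external inputs. Their sizes depend only on $P$ and, in the first case, on $\lambda$.

**Lemma 5.3.** Suppose that $P$ is not a polymatroid. Slicers and copies of $P$ can be assembled into the following gadgets.

1. For any constant $\lambda$, an *amplifier* computing $s\mapsto\min\{1,\Lambda s\}$ for some $\Lambda\ge\lambda$.
2. A *purifier* with one input $s\in[0,1]$ and two outputs in $[0,1]$. At least one output is $0$ or $1$, and both equal $s$ if $s\in\{0,1\}$.
3. If $P$ is not substitutable, a *NOR gadget* with output in $[0,1]$. It outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.

*Proof.* Take data satisfying (10). A slicer with threshold $-a(e)$ and width $a(e)+\delta$ turns an input sum $s$ into $a(e)+\min\{s,\delta\}$. Feed this into a copy of $P$ whose only input is $e$ and whose sources $f\ne e$ have offers $a(f)$. The output at $f$ is

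$$R(a)(f)-d(f)\min\{s,\delta\}. \tag{11}$$

For the amplifier, use Lemma 5.2(1) and put $\gamma=-d(S\setminus\{e\})>1$. A slicer adds the outputs (11) and subtracts their constant terms, which gives $\gamma\min\{s,\delta\}$. Now cut a signal into $1/\delta$ pieces of width $\delta$, treat each piece in this way, and add the results with truncation at $1$. This computes $\min\{1,\gamma s\}$. A chain of such gadgets gives any power of $\gamma$ as $\Lambda$.

For the purifier, cut $s$ into two pieces of width $1/2$ and amplify each with $\Lambda\ge2$. The first output is $1$ if $s\ge1/2$, and the second is $0$ if $s\le1/2$. Both equal $s$ if $s\in\{0,1\}$.

For the NOR gadget, use Lemma 5.2(2). Subtracting a constant from the output (11) at $f$ gives $d(f)(\delta-\min\{s,\delta\})$. This is a positive constant for $s=0$, and is zero for $s\ge1$. An amplifier completes the gadget. □

A tree of purifiers makes any number of copies of a signal, and all copies are exact if the signal is $0$ or $1$.

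Wiring the first output of a purifier to its own input gives a *variable gadget*. Its input satisfies $s=\min\{1,\Lambda\min\{s,1/2\}\}$, whose solutions are exactly $0$ and $1$. The gadget therefore has two states, and its free output equals $s$.

### 5.3 Reductions

We first reduce from MONOTONE 3SAT, in which each clause has at most three literals, all positive or all negative. This problem is NP-complete [14].

**Theorem 5.4.** Let $P$ be a fixed packing polytope, and consider instances whose agents are ordinary or have a copy of $P$.

1. If $P$ is not a polymatroid, deciding the existence of a stable allocation is NP-hard when lower quotas are allowed on both sides.
2. If $P$ is not substitutable, it is NP-hard even when only institutes have lower quotas.

*Proof.* Create a variable gadget for each variable, and copy its output once for each occurrence. Wire the variables of each positive clause to an ordinary institute with upper quota $3$ and no sources. Wire the variables of each negative clause with $p$ literals to a slicer with threshold $p-1$ and width $1$, and leave its output unused. The states of this network correspond to the truth assignments.

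Give lower quota $1$ to the institute of each positive clause. This quota is met exactly when one of its variables is true. Also give lower quota $1$ to the applicant of the source in each negative clause. She has no second contract, so her quota is met exactly when the output of the slicer is zero. By (9), this means that one of its variables is false. By Lemmas 4.2 and 5.1, a stable allocation exists if and only if the formula is satisfiable.

For the second claim, negate the variables of each negative clause by NOR gadgets, and then treat the clause as a positive one. No applicant needs a lower quota. □

For PPAD-hardness, we use the problem PURE-CIRCUIT. An instance is a possibly cyclic circuit in which every node is the output of exactly one gate. The task is to give each node a value in $\{0,1,*\}$ subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
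- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

**Theorem 5.5** (Deligkas, Fearnley, Hollender and Melissourgos [5])**.** PURE-CIRCUIT is PPAD-complete. ■

**Theorem 5.6.** Let $P$ be a fixed non-substitutable packing polytope. Finding a stable allocation is PPAD-hard for instances without lower quotas whose agents are ordinary or have a copy of $P$.

*Proof.* Replace the gates of the circuit by the gadgets of Lemma 5.3. If a node is used several times, distribute its signal through a tree of purifiers. By Lemma 5.1, any stable allocation gives a state of this network. Read the values $0$ and $1$ as themselves, and every other value as $*$. Values $0$ and $1$ are copied exactly, and a purifier always has an output in $\{0,1\}$. Hence all rules are satisfied. □

## 6 The Trichotomy

Let $\Gamma$ be any set of packing polytopes. In a *$\Gamma$-instance*, each agent is ordinary or has a copy of a member of $\Gamma$, given by its inequalities. All preference orders are allowed. We consider three problems on $\Gamma$-instances.

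- $\mathrm{SA}_0(\Gamma)$: All lower quotas are zero. Find a stable allocation.
- $\mathrm{SA}_1(\Gamma)$: Positive lower quotas occur on at most one side. Decide whether a stable allocation exists.
- $\mathrm{SA}_2(\Gamma)$: Lower quotas are unrestricted. Decide whether a stable allocation exists.

**Theorem 6.1.** For every set $\Gamma$ of packing polytopes, the following statements hold.

1. If all members of $\Gamma$ are polymatroids, then all three problems are solvable in strongly polynomial time.
2. If all members are substitutable and some member is not a polymatroid, then $\mathrm{SA}_0(\Gamma)$ and $\mathrm{SA}_1(\Gamma)$ are solvable in strongly polynomial time, and $\mathrm{SA}_2(\Gamma)$ is NP-complete.
3. If some member is not substitutable, then $\mathrm{SA}_0(\Gamma)$ is PPAD-complete, and $\mathrm{SA}_1(\Gamma)$ and $\mathrm{SA}_2(\Gamma)$ are NP-complete.

*Proof.* Theorem 4.6 gives the algorithms, and Theorems 5.4 and 5.6 give the hardness results. It remains to prove membership in NP and PPAD.

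For NP, guess for each contract the end and the inequality that attain the minimum in (7). The corresponding equations, together with $x_k\in Q_k$ for all $k$, form a linear program. By Lemma 4.2, a stable allocation exists if and only if this program is feasible for some guess.

For PPAD, define a map of $[0,M]^E$ to itself by the right-hand side of (7), using formula (1) and replacing negative values by zero. At a fixed point, induction along $\succ_k$ shows that $x_k|_{\succeq_ke}\in Q_k$ for every $e\in E_k$. So the fixed points are exactly the stable allocations. The map is computed by a circuit of polynomial size using addition, minimum, maximum, rational constants, and multiplication by rational constants. Finding an exact fixed point of such a map is in PPAD [7]. □

For example, the single budget $x(1)+2x(2)\le2$ falls under the second case. The two crossing quotas $x(1)+x(2)\le1$ and $x(2)+x(3)\le1$ fall under the third. By Theorem 3.1 and Corollary 3.9, the case that applies to a finite $\Gamma$ can be determined in polynomial time. For the first case, a polynomial-time test was already known [11].

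The structural properties recalled in the introduction have the same boundaries.

**Corollary 6.2.** Consider the $\Gamma$-instances without lower quotas.

1. Every agent has the same total amount in all stable allocations, in every such instance, if and only if all members of $\Gamma$ are polymatroids.
2. Every such instance has a stable allocation that is best for all institutes simultaneously if and only if all members of $\Gamma$ are substitutable.

*Proof.* The "if" parts follow from [22, Lemma 7.6] and from the remark after Theorem 4.6, with the sides exchanged.

If $\Gamma$ contains a non-polymatroid, wire a variable gadget to an ordinary institute with upper quota $1$. There are two stable allocations, in which this institute receives $0$ and $1$, respectively. A lower quota of $1$ would exclude exactly one of them, so property (b) fails as well.

If $\Gamma$ contains a non-substitutable polytope, send a variable to one such institute and its negation to another. The two institutes rank the two stable allocations in opposite ways. □

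Theorem 6.1 classifies systems of upper constraints for divisible contracts. Lower constraints are covered only as quotas on totals and, in Theorem 4.6, through admissible regions. We do not classify polytopes with arbitrary lower constraints.
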